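\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\St}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fT}{\mathfrak{T}}
\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\Tr}{\mathit{Traces}^{P}}
\newcommand{\val}{\mathit{val}}
\newcommand{\true}{\mathit{true}}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathrm{U}}}

\title{Model Checking Standpoint LTL with Descending Observations:\\
A Short Proof of PSPACE-Completeness}
\author{Claude}
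\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Standpoint linear temporal logic (SLTL) adds to LTL modalities that range over
the executions an agent regards as possible. Aghamov et al.\ studied five
semantics for SLTL and showed that model checking is PSPACE-complete under the
step and public-history semantics, and at alternation depth~1 under the other
three. We give one short proof of these results that makes no use of epistemic
logic. It applies whenever observations are descending, that is, every
proposition visible to a modality is visible to the modalities enclosing it.
The proof therefore also gives PSPACE-completeness of full SLTL under the
decremental semantics, which Aghamov et al.\ left open.
\end{abstract}

\section{Introduction}

Agents who watch the same system may hold different models of it, and may see
different parts of its behaviour. Standpoint logic~\cite{GR21} is a language for
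such situations: $\St{a}\varphi$ says that agent $a$ finds $\varphi$ conceivable.
Its combination with linear temporal logic, called SLTL, was proposed
in~\cite{GGL23} and has an EXPSPACE-complete satisfiability problem~\cite{DW24}.

The model-checking problem was taken up by Aghamov, Baier, Karimov, Majumdar,
Ouaknine, Piribauer and Spork~\cite{ABK25}. They give each agent $a$ a transition
system over a set $P_a$ of propositions, and distinguish five semantics by the
part of the history that a modality $\St{a}$ can see. It sees only the length
(\emph{step}), the propositions in $P_a$ (\emph{pure observation-based}), or
everything (\emph{public-history}). In the remaining two semantics, $P_a$ is
intersected (\emph{decremental}) or united (\emph{incremental}) with the sets
$P_b$ of the enclosing modalities $\St{b}$. Their main result is
PSPACE-completeness under the step and public-history semantics
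\cite[Theorem~5.6]{ABK25}, and at alternation depth~1 under the other three
\cite[Corollary~5.5]{ABK25}. For the full logic under the decremental semantics
they obtain an EXPTIME bound and ask about polynomial space.

\paragraph{Main contributions.}
Call a formula \emph{descending} if each of its modalities sees only propositions
that the enclosing modalities see. We show that, for such a formula, the first
letter of the history can be deleted if the initial states of the transition
systems are advanced by one step (Lemma~\ref{lem:shift}). Each modality then
becomes a recursive call to the ordinary LTL model checker. This yields
\begin{itemize}
\item[--] a single proof of the PSPACE-completeness results above, which also
covers the full logic under the decremental semantics
(Theorem~\ref{thm:main});
\item[--] as a by-product, the bounds of~\cite{ABK25} of $(d-1)$-EXPSPACE for the
pure observation-based semantics at fixed alternation depth $d$, and
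$(N-1)$-EXPSPACE for the incremental semantics with a fixed number $N$ of agents
(Corollary~\ref{cor:rank}).
\end{itemize}
The argument for the PSPACE bound is Section~\ref{sec:mc}. The only results we
use without proof are Savitch's theorem and the PSPACE-hardness of LTL model
checking.

The proof in~\cite{ABK25} completes the transition systems with sink states,
forms their product, and translates the formula into LTLK, the extension of LTL
by knowledge under perfect recall. It then invokes the PSPACE bound of Bozzelli,
Maubert and Murano~\cite{BMM24} for LTLK$_1$, the fragment of alternation depth
at most~1. We need neither the translation nor that bound. We also avoid a size
issue: as written in the arXiv version, the translation
\cite[Lemma~3.8]{ABK25} uses $2^{|P_a|}$ sink states and one factor for each
agent $a$, so its output can be exponentially large when the propositions and
agents are part of the input.

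Most of our tools are familiar. Tracking the set of states compatible with an
observation is the construction of Reif~\cite{Reif84}. It is standard for
temporal logics of knowledge~\cite{MS99,BMMR18,BMM24}, where PSPACE cases were
identified by Engelhardt, Gammie and van der Meyden~\cite{EGM07}. Replacing
quantified subformulas by fresh propositions is the method of Emerson and
Lei~\cite{EL87}, and recomputing their values on demand underlies
space-efficient CTL$^*$ model checking~\cite{KVW00}. The closest precedent is
in~\cite{ABK25} itself. Its EXPTIME bounds rest on the observation that history
automata for the step, public-history and decremental semantics are products of
subset automata (Remark~5.1 and Appendix~D.1 there), and an on-the-fly algorithm
for the pure observation-based semantics is sketched in Appendix~D.3 there. Our
configurations are essentially the states of those products. The simplification
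comes from reading them as \emph{new initial states for the given systems}. One
structural induction then takes the place of constructing, verifying and
shrinking nested powerset automata.

\section{Preliminaries}

\paragraph{Notations for strings.}
Let $P$ be a finite set of propositions. A \emph{letter} is a subset of $P$. For
a word $\rho=\rho[0]\rho[1]\ldots$ we put $\rho[0..n]=\rho[0]\ldots\rho[n]$,
which is empty for $n=-1$. Given $O\subseteq P$ and words $u,v$ of equal length,
$u\equiv_O v$ means that $u[k]\cap O=v[k]\cap O$ for all $k$.

\paragraph{Transition systems.}
A transition system $\cT=(S,\to,\Init,R,L)$ over $R$ has a finite set $S$ of
states, a total relation ${\to}\subseteq S\times S$, initial states
$\Init\subseteq S$ and a labeling $L\colon S\to 2^R$. A \emph{trace} is the
sequence of labels along an infinite path from an initial state. Suppose
$R\subseteq P$. A letter $G$ \emph{fits} a state $s$ if $G\cap R=L(s)$. For
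$U\subseteq S$, the set $\Tr(\cT,U)$ consists of the words
$\sigma\in(2^P)^\omega$ for which there is a path $s_0s_1\ldots$ with $s_0\in U$
such that $\sigma[n]$ fits $s_n$ for all $n$.

\paragraph{Linear temporal logic (LTL).}
LTL formulas are built from $\true$ and propositions using $\neg$, $\wedge$,
$\Next$ and $\Until$. They are evaluated at pairs $(\rho,n)$ of an infinite word
and a position. A proposition $p$ holds at $n$ if $p\in\rho[n]$, and
$\Next\alpha$ holds at $n$ if $\alpha$ holds at $n+1$. The formula
$\alpha\Until\beta$ holds at $n$ if $\beta$ holds at some $k\ge n$ and $\alpha$
holds at $n,\ldots,k-1$. A word satisfies a formula if the formula holds at
position~$0$.

Deciding whether all traces of a transition system satisfy an LTL formula is
PSPACE-hard, even with one initial state~\cite{SC85}. We use the classical
upper bound~\cite{SC85,VW86} in the following form. Appendix~\ref{app:ltl}
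recalls its proof.

\begin{lemma}\label{lem:ltl}
Let $\cM$ be a transition system whose states are strings of $b$ bits, given by
subroutines that test for states, initial states, transitions, and membership of
a proposition in a label. Whether some trace of $\cM$ satisfies an LTL formula
$\psi$ can be decided deterministically in space $O((b+|\psi|)^2)$, not counting
the space used inside the subroutines.
\end{lemma}

\section{SLTL: LTL with standpoint modalities}

We recall the logic of~\cite{ABK25}.

\subsection{Syntax}

Let $\Ag$ be a finite set of agents. SLTL extends the grammar of LTL by
$\St{a}\varphi$ for $a\in\Ag$. Throughout, a subformula means an occurrence of a
subformula. We fix a formula $\phi$ and list its standpoint subformulas as
\[
  \chi_i=\St{a_i}\varphi_i \qquad (i=1,\ldots,m).
\]
The \emph{children} of $\chi_i$ are the maximal standpoint subformulas of
$\varphi_i$. The \emph{alternation depth} of $\phi$ is $0$ if $m=0$. Otherwise it
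is one more than the largest number of changes of agent along a chain of nested
modalities.

\subsection{Semantics of SLTL}

\paragraph{SLTL structures.}
A structure $\fT=(\cT_0,(\cT_a)_{a\in\Ag})$ consists of a transition system
$\cT_0$ over $P$ and, for each agent, a transition system $\cT_a$ over some
$P_a\subseteq P$. We allow several initial states. We abbreviate $\cT_{a_i}$ to
$\cT_i$, and write $\cT_i=(S_i,\to_i,\Init_i,P_i,L_i)$ for $0\le i\le m$.

\paragraph{Semantics of the standpoint modalities.}
Let $A_i$ consist of $a_i$ and the agents of the modalities enclosing $\chi_i$.
Each semantics gives $\chi_i$ an \emph{observation set} $O_i$:
\begin{center}
\begin{tabular}{c|ccccc}
 & step & pure observation-based & public-history & decremental & incremental\\
\hline
$O_i$ & $\varnothing$ & $P_{a_i}$ & $P$ &
$\bigcap_{a\in A_i}P_a$ & $\bigcup_{a\in A_i}P_a$
\end{tabular}
\end{center}
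Write $\equiv_i$ for $\equiv_{O_i}$. The LTL operators keep their meaning, and
\begin{equation}\label{eq:sem}
(\rho,n)\models\chi_i
\quad\text{iff}\quad
\text{some }\sigma\in\Tr(\cT_i,\Init_i)\text{ has }
\sigma[0..n]\equiv_i\rho[0..n]\text{ and }(\sigma,n)\models\varphi_i .
\end{equation}

\begin{remark}
In~\cite{ABK25}, the pair $(\rho,n)$ is written as a history $\rho[0..n]$ and a
future $\rho[n]\rho[n+1]\ldots$. A modality there chooses a history, a state of
$\cT_i$ reached by it, and a future from that state beginning with the last
letter of the history. This amounts to choosing $\sigma$ in~\eqref{eq:sem} and
cutting it at position $n$, so the definitions agree.
\end{remark}

\paragraph{Satisfaction over structures.}
The model-checking problem takes $P$, $\Ag$, $\fT$ and $\phi$ as input. It asks
whether $\fT\models\phi$, meaning that every trace of $\cT_0$ satisfies $\phi$.
We treat this outer quantifier as one more modality $\chi_0=\St{0}\varphi_0$,
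with $\varphi_0=\neg\phi$, system $\cT_0$ and $O_0=P$. By~\eqref{eq:sem},
\begin{equation}\label{eq:root}
\fT\not\models\phi
\quad\text{iff}\quad
(\rho,0)\models\chi_0\text{ for some word }\rho .
\end{equation}

The origin of the systems and observation sets will not matter. An
\emph{instance} is thus a formula $\chi_0$ in which every modality $\chi_i$
carries an arbitrary transition system $\cT_i$ over a subset of $P$ and an
arbitrary set $O_i\subseteq P$. To \emph{decide} it is to decide the right-hand
side of~\eqref{eq:root}. Its size $\ell$ counts $P$, the formula, and each
$\cT_i$ and $O_i$ separately. Under all five semantics, the instance is
computable from $\fT$ and $\phi$ in polynomial time.

\begin{definition}
A subformula $\psi$ of $\chi_0$ is \emph{descending} if $O_j\subseteq O_i$
whenever $\chi_i$ is a subformula of $\psi$ (possibly $\psi$ itself) and $\chi_j$
is a subformula of $\varphi_i$.
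\end{definition}

\section{Model checking SLTL}\label{sec:mc}

\paragraph{Moving the initial states.}
A \emph{configuration} is a tuple $X=(X_0,\ldots,X_m)$ with $X_i\subseteq S_i$.
Let $\models_X$ be the satisfaction relation obtained by using $X_i$ in place of
$\Init_i$ in~\eqref{eq:sem}, for all $i$. So $\models$ is $\models_I$ for
$I=(\Init_0,\ldots,\Init_m)$. The truth of a subformula $\psi$ under $\models_X$
involves only the components $X_j$ for which $\chi_j$ is a subformula of $\psi$.

For a letter $H$, define the configuration $X\cdot H$ by
\[
(X\cdot H)_i=\{\,t : s\to_i t\text{ for some }s\in X_i\text{ with }
L_i(s)\cap O_i=H\cap O_i\cap P_i\,\}.
\]
This component depends on $H$ only through $H\cap O_i$. The condition on
$L_i(s)$ says that some letter $G\equiv_i H$ fits $s$. Hence
\begin{equation}\label{eq:deriv}
\sigma\in\Tr(\cT_i,(X\cdot H)_i)
\quad\text{iff}\quad
G\sigma\in\Tr(\cT_i,X_i)\text{ for some letter }G\equiv_i H .
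\end{equation}
For a finite word $u$, we obtain $X\cdot u$ by applying its letters in order.

\begin{lemma}[Shift lemma]\label{lem:shift}
Let $\psi$ be descending. For all configurations $X$, letters $H$, infinite words
$\rho$ and $n\ge0$,
\[
(H\rho,n+1)\models_X\psi
\quad\text{iff}\quad
(\rho,n)\models_{X\cdot H}\psi .
\]
\end{lemma}

\begin{proof}
We use induction on $\psi$. Atoms and LTL operators are immediate, as they refer
only to the current and later positions. Let $\psi=\chi_i$. The left-hand side
says that there are a letter $G\equiv_i H$ and a word $\sigma$ with
\[
G\sigma\in\Tr(\cT_i,X_i),\qquad
\sigma[0..n]\equiv_i\rho[0..n],\qquad
(G\sigma,n+1)\models_X\varphi_i .
\]
By induction, the third condition is equivalent to
$(\sigma,n)\models_{X\cdot G}\varphi_i$. Every $\chi_j$ in $\varphi_i$ has
$O_j\subseteq O_i$, so $G\equiv_j H$ and $(X\cdot G)_j=(X\cdot H)_j$. The third
condition is therefore equivalent to $(\sigma,n)\models_{X\cdot H}\varphi_i$. Now
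$G$ occurs in the first condition only, and~\eqref{eq:deriv} eliminates it. What
remains is that some $\sigma$ satisfies
\[
\sigma\in\Tr(\cT_i,(X\cdot H)_i),\qquad
\sigma[0..n]\equiv_i\rho[0..n],\qquad
(\sigma,n)\models_{X\cdot H}\varphi_i ,
\]
which is the right-hand side.
\end{proof}

\paragraph{Recursive evaluation.}
By~\eqref{eq:sem}, whether $(\rho,0)\models_X\chi_i$ depends on $\rho$ only
through its first letter $H$. Denote this truth value by $\val_i(X,H)$. If
$\chi_j$ is descending, then $n$ applications of Lemma~\ref{lem:shift} give
\begin{equation}\label{eq:val}
(\sigma,n)\models_X\chi_j
\quad\text{iff}\quad
\val_j\bigl(X\cdot\sigma[0..n-1],\ \sigma[n]\bigr).
\end{equation}

Let $J$ be a set of indices of descending standpoint subformulas, and take a
fresh proposition $p_j$ for each $j\in J$. Define a transition system
$\cM_i(X,J)$ as follows.
\begin{itemize}
\item Its states are the triples $(s,Y,G)$ of a state $s\in S_i$, a
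configuration $Y$, and a letter $G$ that fits $s$. The triple is initial if
$s\in X_i$ and $Y=X$.
\item There is a transition $(s,Y,G)\to(s',Y',G')$ iff $s\to_i s'$ and
$Y'=Y\cdot G$.
\item The label of $(s,Y,G)$ is
$G\cup\{p_j: j\in J\text{ and }\val_j(Y,G)\text{ is true}\}$.
\end{itemize}
The words spelled by the third components along initial paths are exactly the
words $\sigma\in\Tr(\cT_i,X_i)$, and the second component at position $n$ is then
$X\cdot\sigma[0..n-1]$. So~\eqref{eq:val} shows:
\begin{equation}\label{eq:traces}
\parbox{0.85\linewidth}{The traces of $\cM_i(X,J)$ are exactly the words
$\sigma\in\Tr(\cT_i,X_i)$ with each $p_j$, $j\in J$, added at the positions $n$
where $(\sigma,n)\models_X\chi_j$.}
\end{equation}

\begin{lemma}\label{lem:eval}
If $\chi_i$ is descending, then $\val_i(X,H)$ can be computed deterministically
in space $O(\ell^3)$.
\end{lemma}

\begin{proof}
Let $J$ index the children of $\chi_i$, and let $\varphi_i'$ be the LTL formula
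obtained from $\varphi_i$ by replacing each child $\chi_j$ with $p_j$. In
$\cM_i(X,J)$, keep as initial only the initial states $(s,X,G)$ with
$G\equiv_i H$. By~\eqref{eq:sem} and~\eqref{eq:traces}, $\val_i(X,H)$ is true iff
some trace of the resulting system satisfies $\varphi_i'$.

We decide this by Lemma~\ref{lem:ltl}. A state takes $O(\ell)$ bits. To test
whether $p_j$ labels $(s,Y,G)$, we compute $\val_j(Y,G)$ recursively and then
release the space of that call. All other tests take space $O(\ell)$. At most
$m+1=O(\ell)$ calls are active at any time, and each holds $O(\ell^2)$ bits.
\end{proof}

\begin{example}
Lemma~\ref{lem:shift} can fail if $\psi$ is not descending. Let $P=P_b=\{p\}$ and
$P_a=\varnothing$, and let $\cT_a$ and $\cT_b$ each consist of one initial state
with a loop, labeled $\varnothing$ and $\{p\}$ respectively. Under the pure
observation-based semantics, $\St{a}\St{b}\true$ holds everywhere for
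$\models_I$, since both agents may choose $\{p\}^\omega$. For $H=\varnothing$ it
holds nowhere for $\models_{I\cdot H}$, since the component of $I\cdot H$ for
$\St{b}$ is empty.
\end{example}

\section{Complexity-theoretic results}

\subsection*{Polynomial space}

\begin{theorem}\label{thm:main}
SLTL model checking is PSPACE-complete
\begin{enumerate}
\item[(1)] for all formulas, under each of the step, public-history and
decremental semantics;
\item[(2)] for formulas of alternation depth at most $1$, under each of the five
semantics.
\end{enumerate}
Each of these problems is polynomial-time reducible to LTLK$_1$ model checking.
\end{theorem}

\begin{proof}
The sets $O_1,\ldots,O_m$ are all equal under the step and public-history
semantics. Under the decremental semantics, if $\chi_j$ lies inside $\chi_i$
with $i\ge1$, then $A_j\supseteq A_i$ and so $O_j\subseteq O_i$. At alternation
depth at most~$1$, nested modalities of $\phi$ have the same agent and the same
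observation set. Since $O_0=P$, the formula $\chi_0$ is descending in all these
cases. By~\eqref{eq:root}, $\fT\models\phi$ iff $\val_0(I,H)$ is false for every
letter $H$. Lemma~\ref{lem:eval} checks this in polynomial space, one letter at a
time.

Each problem contains LTL model checking and is thus PSPACE-hard. The same is
true of LTLK$_1$ model checking, so every problem in PSPACE reduces to it in
polynomial time.
\end{proof}

\subsection*{Space bounds for the remaining cases}

This part is not needed for Theorem~\ref{thm:main}. It removes inner modalities
in rounds, as in the sketch in~\cite[Appendix~D.3]{ABK25}. The child relation
makes $\chi_0,\ldots,\chi_m$ a tree. Call the edge from $\chi_i$ to a child
$\chi_j$ an \emph{ascent} if $O_j\not\subseteq O_i$. Thus $\chi_i$ is descending
iff its subtree has no ascent. The \emph{rank} of an instance is the largest
number of ascents on a branch. We write $r$-EXPSPACE for $r$-fold exponential
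space, with $0$-EXPSPACE $=$ PSPACE.

\begin{corollary}\label{cor:rank}
SLTL model checking is decidable under all five semantics. For fixed $r\ge0$,
instances of rank at most $r$ can be decided in $r$-EXPSPACE. In particular, for
fixed $d,N\ge1$, model checking is in $(d-1)$-EXPSPACE under the pure
observation-based semantics at alternation depth at most $d$, and in
$(N-1)$-EXPSPACE under the incremental semantics with $N$ agents.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:eval} handles rank $0$. For the first two claims, it then suffices
to turn an instance of rank $r\ge1$ into an equivalent one of smaller rank in
time $2^{\mathrm{poly}(\ell)}$.

Let $K$ index the standpoint subformulas that are not descending. It contains $0$
and is closed under taking parents. Let $J$ index their descending children.
Replace each $\chi_j$, $j\in J$, by $p_j$, and add these propositions to $P$. For
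$i\in K$, replace $\cT_i$ by $\cM_i(I,J)$ and keep $O_i$. The new systems have
$2^{O(\ell)}$ states, and Lemma~\ref{lem:eval} computes their labels within the
time bound. Every branch of the new tree ends at a node whose old subtree had an
ascent, so the rank drops.

We claim that, for $i\in K$, the new $\chi_i$ holds at $(\rho,n)$ iff the old
$\chi_i$ holds there once the $p_j$ are erased from $\rho$. Argue by induction
from the leaves. By~\eqref{eq:traces}, the new modality ranges over the
annotated versions $\hat\sigma$ of the words $\sigma$ over which the old one
ranges. The annotation does not affect $\equiv_i$, as $O_i$ contains no $p_j$. At
every position, each old child of $\chi_i$ has the same truth value on $\sigma$
as its replacement has on $\hat\sigma$. This follows from~\eqref{eq:traces} for
children in $J$ and from the induction hypothesis for children in $K$. Hence the
same is true of $\varphi_i$, which proves the claim. The case $i=0$ shows that
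the two instances are equivalent.

Finally, consider the instances given by the two semantics. No edge leaving
$\chi_0$ is an ascent, since $O_0=P$. Under the pure observation-based semantics
an ascent requires $a_j\ne a_i$, so the rank is at most $d-1$. Under the
incremental semantics it requires $a_j\notin A_i$, so the rank is at most $N-1$.
\end{proof}

\section{Conclusion}

When observations are descending, all that an SLTL formula can use of the past is
one set of states per modality, and model checking is a recursion of LTL checks.
This accounts for the PSPACE cases of~\cite{ABK25} and for the decremental
semantics. The shift lemma also uses that the temporal operators look only
forward. Indeed, with past operators, model checking knowledge under perfect
recall is EXPSPACE-hard already for one agent~\cite{BFNZ26}. We have not
addressed the EXPTIME bound stated in~\cite{ABK25} for the pure observation-based
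semantics with pairwise disjoint sets $P_a$, or lower bounds matching
Corollary~\ref{cor:rank}.

\appendix

\section{The LTL model checking subroutine}\label{app:ltl}

This is the usual tableau argument~\cite{SC85,VW86}. It uses Savitch's
theorem~\cite{Sav70}: reachability in a graph whose nodes have $k$ bits can be
decided deterministically in space $O(k^2)$, given subroutines that test for
nodes and edges.

\begin{proof}[Proof of Lemma~\ref{lem:ltl}]
All conditions below range over the subformulas of $\psi$ of the displayed shape.
A \emph{node} is a pair $(v,B)$ of a state $v$ of $\cM$ and a set $B$ of
subformulas such that
\[
\true\in B,\qquad
p\in B\Leftrightarrow p\in L(v),\qquad
\neg\alpha\in B\Leftrightarrow\alpha\notin B,\qquad
\alpha\wedge\beta\in B\Leftrightarrow\alpha,\beta\in B .
\]
There is an edge $(v,B)\to(v',B')$ if $v\to v'$ and
\[
\Next\alpha\in B\Leftrightarrow\alpha\in B',\qquad
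\alpha\Until\beta\in B\Leftrightarrow
\beta\in B\text{ or }(\alpha\in B\text{ and }\alpha\Until\beta\in B').
\]
A node \emph{discharges} $\alpha\Until\beta$ if $\beta\in B$ or
$\alpha\Until\beta\notin B$. An infinite path is \emph{fair} if it discharges
every until-subformula infinitely often.

Pairing each state on an infinite path of $\cM$ with the set of subformulas true
at that position gives a fair path. Conversely, on a fair path
$(v_0,B_0)(v_1,B_1)\ldots$, a subformula lies in $B_n$ iff it holds at position
$n$ of $L(v_0)L(v_1)\ldots$. This follows by structural induction, in which only
until needs an argument. If $\alpha\Until\beta\in B_n$, the edge condition keeps
$\alpha$ and $\alpha\Until\beta$ in the sets until $\beta$ appears, and fairness
forces $\beta$ to appear. If $\alpha\Until\beta$ holds at $n$ with witness
$k\ge n$, the edge condition puts it in $B_k,B_{k-1},\ldots,B_n$ in turn.

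So some trace satisfies $\psi$ iff a fair path starts at a node $z=(v,B)$ with
$v$ initial and $\psi\in B$. As the graph is finite, a fair path starts at $z$
iff there is a node $y$ with $z\to^+y\to^+y$ such that each until-subformula is
discharged by some node $y'$ with $y\to^+y'\to^+y$. Nodes take $O(b+|\psi|)$
bits. We enumerate $z$, $y$, the until-subformulas and $y'$ in nested loops, and
test $\to^+$ by Savitch's theorem.
\end{proof}

\end{document}
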